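\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathcal{P}}
\numberwithin{equation}{section}

\title[A converse to the quadratic property]{A converse to the quadratic property of the parallel distance, and why three directions are needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brereton and Pang observed that the squared parallel distance of a quadratic saddle is itself quadratic. We ask how much of this property forces a level set to be a quadric. Take a $\mathcal C^2$ function on $\R^n$, and a single level slightly below a nondegenerate saddle point of Morse index one. We show that if the squared parallel distance is quadratic in three distinct directions near the unstable direction, then the level set is a quadric near the saddle point. This holds in every dimension, and two directions never suffice. For general triples, the answer is governed by a normalized Gram determinant $\Delta$: it is positive for all but countably many values $\Delta<1$, and negative whenever $\Delta\geq1$.
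\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The object of this paper is the following function, introduced by Brereton and Pang \cite{BP12}.

\begin{defn}
(Parallel distance, and quadratic directions) Let $f$ be $\mathcal C^2$ on a convex open neighborhood $U'\subset\R^n$ of a critical point $\bar x$, where $n\ge2$. Suppose $H=\nabla^2f(\bar x)$ is invertible and has exactly one negative eigenvalue. The \emph{parallel distance} at level $l$ in direction $v$ is
\[
g_{l,v}(x):=\diam\{z\in U'\cap(x+\R v): f(z)\geq l\}.
\]
Given a neighborhood $U\subset U'$ of $\bar x$, we call $v$ a \emph{quadratic direction at level $l$ on $U$} if $g_{l,v}^2$ agrees on $U$ with a polynomial of degree at most two.
\end{defn}

Slightly below $f(\bar x)$, a level set has two sheets near $\bar x$, and level set methods for the mountain pass problem \cite{LP11} work by closing the gap between them. The parallel distance measures this gap along a line. If $f$ is a quadratic and $l<f(\bar x)$, then every $v$ with $v^THv<0$ is a quadratic direction \cite[Proposition 2.1]{BP12}. This is the reason for minimizing $g_{l,v}^2$ in the algorithm of \cite{BP12}.

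We study the converse. \emph{How many quadratic directions must a level set have before it is forced to be a quadric?} One is not enough, since chords can slide along their lines without changing length.

Let $v_1,v_2,v_3$ be pairwise nonparallel with $v_i^THv_i<0$, and put
\[
\Delta:=\frac{\det\,(v_i^THv_j)_{i,j=1}^3}{\prod_{i=1}^3v_i^THv_i}\geq0.
\]
We consider three conditions.
\begin{enumerate}
\item[(V1)] The vectors are coplanar, that is, $\Delta=0$.
\item[(V2)] $0<\Delta<1$, and $\arccos\sqrt\Delta$ is not a rational multiple of $\pi$.
\item[(V3)] $(v_1^THv_j)^2\leq\frac65(v_1^THv_1)(v_j^THv_j)$ for $j=2,3$.
\end{enumerate}
Condition (V3) holds for all triples near the eigenvector of the negative eigenvalue of $H$, which is where the directions in \cite{BP12} are taken. Our results are as follows.
\begin{enumerate}
\item[(R1)] Assume (V1), (V2) or (V3). If $v_1,v_2,v_3$ are quadratic directions at one level slightly below $f(\bar x)$, then that level set is a quadric in a fixed neighborhood of $\bar x$ (Theorem \ref{thm:main}). No relation between the three polynomials is assumed.
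\item[(R2)] The conclusion fails for every pair of directions, and for every triple with $\Delta\geq1$, even when $f$ is $\mathcal C^\infty$ (Theorem \ref{thm:flex}).
\end{enumerate}
So the number is three in every dimension, and directions that are close together carry more information than independent directions that are far apart.

Two lines of earlier work are close to this question.

\subsection*{Algebraic X-rays}
The parallel distance is an X-ray of the set $\{f\geq l\}$. Agranovsky \cite{Ag21} proved that a convex body with smooth algebraic boundary is an ellipsoid if a fixed power of its chord length is polynomial under parallel translation. Related characterizations through section volumes are in \cite{AKRY24,Ag24}. These results concern a compact smooth body and use all directions. We use three directions, two derivatives, and only chords near the saddle point, none of which is tangent to the level set. On the other hand, we require degree two, and Example \ref{exa:quartic} shows that this cannot be relaxed to degree four.

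\subsection*{Finitely many X-rays}
Giering \cite{Gi62} and Gardner and McMullen \cite{GM80} showed that three suitably chosen X-rays verify a planar convex body, and that certain sets of four directions distinguish all such bodies. See also \cite{Ga06}, and the characterization of ellipsoids in \cite[Section 5]{Gi62}. The uniqueness theorems compare two bodies with equal X-rays. In (R1) there is no given quadric to compare with, and its existence is the conclusion. We do borrow two devices from this subject: chains of chords, and the hexagonal switching component for three directions.

\medskip
The main obstacle is that the linearized problem is not rigid. Moving one sheet of a hyperboloid outward and the other inward can preserve the quadratic property to first order in all directions at once. Such deformations have to be excluded at second order. For independent directions, we also use the Solovay--Kitaev construction \cite{DN06,Ku23} to control a cohomological equation with logarithmic loss. This use of short words follows Dolgopyat \cite{Do02} and Dolgopyat and Krikorian \cite{DK07}.

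\subsection{Outline of paper}
Section \ref{sec:basic} describes the reflections attached to the three directions. Section \ref{sec:frame} rescales the level set and derives identities for its chords. Sections \ref{sec:plane} and \ref{sec:space} treat coplanar and independent directions, and Section \ref{sec:main} deduces (R1). Section \ref{sec:tight} contains the counterexamples.

\section{Basic properties of the chord reflections}\label{sec:basic}

Put $\langle x,y\rangle=-\frac12x^THy$ and $Q(x)=\langle x,x\rangle$. We write $\B_R$ for the closed Euclidean ball of radius $R$ about $0$. Linear changes of variables only multiply each parallel distance by a constant, so the following normalization is harmless.

\begin{assumption}\label{ass}
(Normal form) We have $\bar x=0$, $f(0)=0$ and $Q(x)=x_1^2-x_2^2-\dots-x_n^2$. The span $E$ of the $v_i$ is $\R^d\times\{0\}$, where $d\in\{2,3\}$. Each $v_i$ has $Q(v_i)=1$ and positive first coordinate, and chords parallel to $v_i$ are measured in units of $v_i$. Finally, $v_i^T\nabla^2f\,v_i<0$ on $U'$, and one of (V1), (V2), (V3) holds.
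\end{assumption}

The hyperboloid $\Sigma=\{x\in E:Q(x)=1\}$ has two sheets $\Sigma^\pm$, each a hyperbolic space. Let $s=\pm1$ on $\Sigma^\pm$. Let $\mu$ be the hyperbolic volume, so that Lebesgue measure on $\{Q>0\}\subset E$ is $r^{d-1}dr\,d\mu$. Let $O(E)$ be the group of linear maps of $E$ preserving $Q$, with identity component $G$. Define
\[
t_i(x)=\langle x,v_i\rangle,\qquad m_i=1+t_i^2-Q,\qquad\sigma_ix=x-2t_i(x)v_i.
\]
The polynomial $m_i\geq1$ is constant along $v_i$ and equals $t_i^2$ on $\Sigma$. The reflection $\sigma_i$ exchanges the ends of each chord of $\Sigma$ parallel to $v_i$, and this chord has length $2\sqrt{m_i}$.

A \emph{word} is a formal product $w=\sigma_{i_L}\cdots\sigma_{i_1}$. Its \emph{partial products} are $w_j=\sigma_{i_j}\cdots\sigma_{i_1}$, with $w_0=I$. Words of even length lie in $G$. For $d=3$, the map $-\sigma_i\in G$ acts on $\Sigma^+$ as the half-turn about $v_i$, and expanding the product gives
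\begin{equation}\label{eq:trace}
\tr(-\sigma_1\sigma_2\sigma_3)=4\Delta-1.
\end{equation}

\begin{lem}\label{lem:dense}
(Density) If $d=3$, then the even words are dense in $G$.
\end{lem}
\begin{proof}
We first show that they do not form a discrete group. Under (V2), \eqref{eq:trace} says that $-\sigma_1\sigma_2\sigma_3$ is a rotation through $2\arccos\sqrt\Delta$, which has infinite order.

Under (V3), let $d_j$ be the hyperbolic distance from $v_1$ to $v_j$, so that $\sinh^2d_j\leq\frac15$. The maps $\sigma_1\sigma_2$ and $\sigma_1\sigma_3$ are translations through $2d_2$ and $2d_3$, whose axes cross at $v_1$ at an angle $\varphi\in(0,\pi)$. They therefore generate a nonelementary group. Their lifts $A_2,A_3\in SL(2,\R)$ satisfy
\[
|\tr^2A_2-4|+|\tr(A_2A_3A_2^{-1}A_3^{-1})-2|
=4\sinh^2d_2\,(1+\sinh^2d_3\sin^2\varphi)\leq\tfrac{24}{25}.
\]
J{\o}rgensen's inequality \cite{Jo76} states that the left side is at least $1$ for generators of a discrete nonelementary group.

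So the closure of the even words has a nonzero Lie algebra, which is invariant under conjugation by each $-\sigma_i$. The adjoint representation of $G$ is isomorphic to $E$. A nonzero subspace of $E$ that is invariant under all $\sigma_i$ contains a vector not orthogonal to some $v_i$, and hence contains $v_i$. As $\langle v_i,v_j\rangle\neq0$, it contains every $v_j$. The Lie algebra is thus that of $G$.
\end{proof}

\begin{lem}\label{lem:descent}
(Descent) There are $R_0>\max_i|v_i|$ and a finite set $W$ of words such that each $x\in\Sigma$ with $|x|\geq R_0$ satisfies $|wx|\leq|x|/3$ for some $w\in W$.
\end{lem}
\begin{proof}
Every $\xi\in E$ with $|\xi|=1$ and $Q(\xi)=0$ satisfies $|w\xi|<1/3$ for some word $w$. For $d=2$, take a power of $\sigma_1\sigma_2$. For $d=3$, approximate an element of $G$ sending $\xi$ to $\xi/4$. The set of these $\xi$ is compact, and $x/|x|$ approaches it as $x\in\Sigma$ tends to infinity.
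\end{proof}

Put $B=\Sigma\cap\B_{R_0}$. Let $\PP$ be the space of restrictions to $\Sigma$ of polynomials of degree at most two. Since $\Sigma$ is an irreducible quadric, an element of $\PP$ is determined by its values on any nonempty open subset. In particular $s|_B\notin\PP$.

\section{Framework for the rigidity argument}\label{sec:frame}

Write points of $\R^n$ as $(x,y)\in E\times\R^{n-d}$. We study slices of the level set parallel to $E$. Throughout Sections \ref{sec:frame}--\ref{sec:space}, we fix sequences $l_k<0$ and $y_k$ such that
\[
r_k:=\sqrt{|y_k|^2-l_k}\to0,
\]
and such that $v_1,v_2,v_3$ are quadratic directions at level $l_k$ on $U$. For $(r_kx,y_k)\in U'$, put
\[
F_k(x)=\frac{|y_k|^2-f(r_kx,y_k)}{r_k^2},\qquad\Sigma_k=\{F_k=1\}.
\]
Thus $r_k\Sigma_k$ is the slice of $\{f=l_k\}$ at $y_k$. We have $F_k\to Q$ in $\mathcal C^2_{\rm loc}(E)$. So on any bounded set and for large $k$, the surface $\Sigma_k$ consists of the points
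\[
z(x)=\sqrt{1+u_k(x)}\,x,\qquad x\in\Sigma,
\]
where the \emph{graph function} $u_k$ tends to $0$ in $\mathcal C^2_{\rm loc}(\Sigma)$. We first remove the part of $u_k$ that comes from a nearby quadric.

\begin{lem}\label{lem:coord}
(Choice of coordinates) Let $\Pi$ be a bounded linear projection of $L^2(B)$ onto $\PP$. There are affine maps $A_k\to I$ of $E$ such that, for large $k$, the graph function of $A_k\Sigma_k$ lies in the kernel of $\Pi$.
\end{lem}
\begin{proof}
Each $p\in\PP$ is uniquely of the form $2\langle Sx+b,x\rangle$, with $S$ self-adjoint for $\langle\cdot,\cdot\rangle$. Put $A_px=x-Sx-b$. For small $p$, the graph function $u_{k,p}$ of $A_p\Sigma_k$ is continuous in $p$. It converges, uniformly on $B$ and in $p$, to the graph function of $A_p\Sigma$, which is $-p+O(|p|^2)$. Hence $p\mapsto p+\Pi u_{k,p}$ maps any sufficiently small ball about $0$ into itself once $k$ is large. Brouwer's theorem gives fixed points $p_k\to0$.
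\end{proof}

The projection $\Pi$ will be chosen later. We replace $\Sigma_k$ by $A_k\Sigma_k$ and $F_k$ by $F_k\circ A_k^{-1}$. The directions become vectors $\tilde v_i\in\Sigma^+$ that depend on $k$ and tend to $v_i$. The associated objects are written $\tilde t_i,\tilde m_i,\tilde\sigma_i$. We write $u$ for $u_k$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$, uniformly on each fixed compact set.

There is $\rho>0$, depending only on $f$, $U$ and the $v_i$, such that the following holds for large $k$, with $R_k=\rho/r_k$.
\begin{enumerate}
\item[(C)] Each line parallel to $\tilde v_i$ that meets $\B_{R_k}$ meets $\Sigma_k$ in exactly two points, at which $\tilde t_i$ has opposite signs. The length $g_i$ of this chord, in units of $\tilde v_i$, satisfies $g_i^2=4\tilde m_i+2P_i$, where $P_i$ is a polynomial of degree at most two that is constant along $\tilde v_i$.
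\end{enumerate}
Indeed, for any $\eta>0$ and large $k$, Taylor's theorem gives $|F_k-Q|\leq\eta(1+|x|^2)$ on a ball whose radius is a fixed multiple of $1/r_k$. For small $\eta$ and $\rho$, it follows that on such a line $F_k<1$ where $\tilde t_i=0$, and $F_k>1$ where $\tilde t_i=\pm2\sqrt{\tilde m_i}$. Moreover, $F_k$ is strictly convex on the line. The last assertion is the quadratic property.

Note that $P_i\to0$. The other end of the chord from $z=z(x)$ is
\[
z-\sgn(\tilde t_i(z))\,g_i(z)\tilde v_i=:z(\tau_ix).
\]
This defines involutions $\tau_i$, and $\tau_i\to\sigma_i$ in $\mathcal C^1_{\rm loc}(\Sigma)$.

Let $\|\cdot\|_K$ denote the norm of $L^2(K)$ if $d=2$, and the supremum norm on $K$ if $d=3$. Put
\[
\epsilon:=\|u\|_B.
\]

\begin{lem}\label{lem:chord}
(Chord identity and a priori bounds) We have
\begin{equation}\label{eq:chord}
u+u\circ\tau_i=P_i\circ z+\frac{(u-u\circ\tau_i)^2}{2(g_i\circ z)^2},
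\qquad
\tau_i-\tilde\sigma_i=O(|u|+|u\circ\tau_i|).
\end{equation}
The coefficients of $P_i$ are $O(\epsilon)$, and $\|u\|_K=O(\epsilon)$ for each compact $K\subset\Sigma$.
\end{lem}
\begin{proof}
Let $t,t'$ be the values of $\tilde t_i$ at the ends $z,z'$ of a chord, and let $u,u'$ be the values of $Q-1$ there. Then $u=t^2-\tilde m_i$, $u'=t'^2-\tilde m_i$ and $g_i=|t-t'|$. Hence
\[
u+u'=\tfrac12g_i^2+\tfrac12(t+t')^2-2\tilde m_i,\qquad t+t'=\frac{u-u'}{t-t'}.
\]
Together with $z'-\tilde\sigma_iz=(t+t')\tilde v_i$, this proves \eqref{eq:chord}.

Since $u\to0$, the fraction in \eqref{eq:chord} is $o(|u|+|u\circ\tau_i|)$. For $x$ in a small fixed neighborhood $K_i$ of $v_i$, both $x$ and $\tau_ix$ lie in $B$, so $\|P_i\circ z\|_{K_i}=O(\epsilon)$. The lines through $z(K_i)$ parallel to $\tilde v_i$ fill a fixed open set, so the coefficients of $P_i$ are $O(\epsilon)$.

Now \eqref{eq:chord} gives $|u|\leq2|u\circ\tau_i|+O(\epsilon)$. By Lemma \ref{lem:descent}, each point of $\Sigma$ is sent to the interior of $B$ by some word. For large $k$, the corresponding composition of the $\tau_i$ sends a fixed neighborhood of the point into $B$, with Jacobian bounded above and below. Finitely many such neighborhoods cover $K$.
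\end{proof}

We also need a second order expansion that involves no derivative of $u$. A $\tilde\sigma_i$-invariant function $\Psi\in\mathcal C_c^\infty(\Sigma)$ extends uniquely to a smooth function on $E$ that is constant along $\tilde v_i$. Let $\partial_r\Psi=x\cdot\nabla\Psi$ be the radial derivative of this extension. It is again $\tilde\sigma_i$-invariant.

\begin{lem}\label{lem:weak}
(Second order identity) For such $\Psi$, put $\mathcal L\Psi=\partial_r\Psi+(d-2)\Psi$. Then
\begin{equation}\label{eq:weak}
\int_\Sigma\Psi\Big(u-\frac{P_i}2\Big)d\mu
=-\frac14\int_\Sigma u^2\mathcal L\Psi\,d\mu-\frac1{16}\int_\Sigma\frac{P_i^2}{\tilde t_i^2}\Psi\,d\mu+o(\epsilon^2).
\end{equation}
The error is $O(\epsilon^3)$ if $d=3$. It is uniform over $\Psi$ bounded in $\mathcal C^2$ and supported in a fixed compact set. Furthermore,
\begin{equation}\label{eq:parts}
\int_\Sigma\mathcal L\Psi\,d\mu=-\int_\Sigma\tilde t_i^{-2}\Psi\,d\mu.
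\end{equation}
\end{lem}
\begin{proof}
In orthonormal coordinates $\xi$ on the $Q$-orthogonal complement of $\tilde v_i$, each sheet has $|\tilde t_i|=\sqrt{1+|\xi|^2}$ and $d\mu=d\xi/|\tilde t_i|$. Integrate $\Psi$ against the difference of the indicator functions of $\{F_k\leq1\}$ and $\{Q\leq1\}$. Doing so along rays, and then along lines parallel to $\tilde v_i$, gives
\[
\int_\Sigma\int_0^{u(x)}\Psi(\sqrt{1+q}\,x)(1+q)^{\frac{d-2}2}dq\,d\mu
=\int_\Sigma\Psi\Big(\sqrt{4\tilde t_i^2+2P_i}-2|\tilde t_i|\Big)|\tilde t_i|\,d\mu.
\]
The inner integral on the left is $u\Psi+\frac14u^2\mathcal L\Psi+O(|u|^3)$. The integrand on the right is $\Psi\,(P_i/2-P_i^2/(16\tilde t_i^2))+O(\epsilon^3)$. Lemma \ref{lem:chord} now gives \eqref{eq:weak}. Formula \eqref{eq:parts} is an integration by parts, using $\operatorname{div}(\xi/|\tilde t_i|)=(d-2)|\tilde t_i|^{-1}+|\tilde t_i|^{-3}$.
\end{proof}

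The set $B$ corresponds to a region of size $r_k$ in the original variables. The next result recovers a region of fixed size.

\begin{prop}\label{pro:prop}
(Propagation) There is $\rho_1>0$, depending only on $f$, $U$ and the $v_i$, such that if $k$ is large and $\epsilon=0$, then $\Sigma_k$ and $\Sigma$ coincide in $\B_{\rho_1/r_k}$.
\end{prop}
\begin{proof}
We have $B\subset\Sigma_k$, and $P_i=0$ by Lemma \ref{lem:chord}. So by (C), if $x\in\Sigma\cap\Sigma_k\cap\B_{R_k}$, then $\tilde\sigma_ix\in\Sigma_k$.

For large $k$, Lemma \ref{lem:descent} holds for the $\tilde\sigma_i$ with $1/2$ in place of $1/3$, and the partial products of the words in $W$ have norm at most a constant $C_W$. If $x\in\Sigma$ and $R_0\leq|x|\leq R_k/C_W$, choose $w\in W$ with $|wx|\leq|x|/2$. If $wx\in\Sigma_k$, then going back through the partial products gives $x\in\Sigma_k$. By induction on dyadic ranges of $|x|$, we get $\Sigma\cap\B_{R_k/C_W}\subset\Sigma_k$.

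For a small constant $c$, a line parallel to $\tilde v_1$ that meets $\B_{cR_k}$ has both of its points on $\Sigma$ in $\B_{R_k/C_W}$. By (C), it has no other point on $\Sigma_k$.
\end{proof}

It remains to show that $\epsilon=0$ for large $k$.

\section{Rigidity for coplanar directions}\label{sec:plane}

Let $d=2$. Write the points of $\Sigma$ as $\pm(\cosh\theta,\sinh\theta)$, and let $v_i$ and $\tilde v_i$ have parameters $\alpha_i$ and $\tilde\alpha_i$. Then $d\mu=d\theta$, and $\sigma_i$ exchanges the sheets while sending $\theta$ to $2\alpha_i-\theta$. So $\sigma_i\sigma_j$ translates $\theta$ by $2(\alpha_i-\alpha_j)$. The space $\PP$ is spanned by $1$, $se^{\pm\theta}$ and $e^{\pm2\theta}$. Its $\sigma_i$-invariant elements form a three dimensional space $\PP_i$.

The map
\begin{equation}\label{eq:iso}
\PP\oplus\R\theta\to\PP_1\times\PP_2,\qquad h\mapsto(h+h\circ\sigma_1,\ h+h\circ\sigma_2)
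\end{equation}
is injective, because an element of its kernel is periodic, hence constant, hence zero. Both spaces have dimension six, so it is bijective.

Let $\mathcal Z$ be the closed subspace of those $b\in L^2(B)$ with $b\circ\sigma_i=-b$ on $B\cap\sigma_iB$ for $i=1,2$. By injectivity, $\mathcal Z$ meets $\PP\oplus\R\theta$ only in $0$. We may thus choose $\Pi$ to vanish on $\mathcal Z$ and on $\theta$.

\begin{prop}\label{pro:plane}
(Coplanar directions) With this choice of $\Pi$, we have $\epsilon=0$ for all large $k$.
\end{prop}
\begin{proof}
Suppose that $\epsilon>0$ along a subsequence.

\textbf{STEP 1: First order.} By Lemma \ref{lem:chord}, we may assume that $u/\epsilon$ converges weakly in $L^2_{\rm loc}$, and that $P_i/\epsilon\to p_i\in\PP_i$. Let $h=p+a\theta$, with $p\in\PP$, be the preimage of $(p_1,p_2)$ under \eqref{eq:iso}. Put $b_k=u/\epsilon-h$, and let $b$ be its weak limit. By \eqref{eq:chord},
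\[
b_k+b_k\circ\tau_i\to p_i-h-h\circ\sigma_i\quad\text{strongly in }L^2_{\rm loc}.
\]
The right side is zero for $i=1,2$. So $b\circ\sigma_1=b\circ\sigma_2=-b$, the function $b$ is periodic, and its means on the two sheets add up to zero. Then $b+b\circ\sigma_3\in\PP$ is periodic with mean zero, so the right side also vanishes for $i=3$. Since $\Pi u=0$, we have $p=\Pi(h+b)=0$. Therefore
\[
u/\epsilon=a\theta+b_k,\qquad p_i=2a\alpha_i,\qquad b\circ\sigma_i=-b\quad(i=1,2,3).
\]
Along a further subsequence, $b_k^2\,d\theta$ converges weakly to a locally finite measure $\nu$. This measure is invariant under each $\sigma_i$, because $b_k+b_k\circ\tau_i\to0$ strongly and $\tau_i\to\sigma_i$ in $\mathcal C^1_{\rm loc}$. We show that $a=0$ and $\nu=0$, which contradicts $\|u/\epsilon\|_B=1$.

\textbf{STEP 2: Summing around a hexagon.} Let $\chi\in\mathcal C_c^\infty(\R)$ be orthogonal to $e^{j\theta}$ for $j=-2,\dots,2$. With indices taken modulo $3$, let $\Psi_i$ be the $\tilde\sigma_i$-invariant function given on $\Sigma^+$ by
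\[
\Psi_i=\chi(\theta+2\tilde\alpha_{i+1})-\chi(\theta+2\tilde\alpha_{i+2}).
\]
On $\Sigma^-$, it equals $\chi(2\tilde\alpha_i+2\tilde\alpha_{i+1}-\theta)-\chi(2\tilde\alpha_i+2\tilde\alpha_{i+2}-\theta)$. Thus $\sum_i\Psi_i=0$ on both sheets, and $\int\Psi_iP_i\,d\mu=0$ for each $i$. The left sides of \eqref{eq:weak} therefore add up to zero. Dividing by $\epsilon^2$ and using \eqref{eq:parts}, we obtain
\[
\sum_i\int_\Sigma\big[(a\theta+b_k)^2-a^2\alpha_i^2\big]\partial_r\Psi_i\,d\mu\to0.
\]
Put $\xi_i=\theta-\alpha_i$. The bracket equals $(a\xi_i+b_k)^2+2a\alpha_i(a\xi_i+b_k)$. The weak limit of the second term is odd under $\sigma_i$, so it contributes nothing. The first term converges to the $\sigma_i$-invariant measure
\[
\nu_i=(a^2\xi_i^2+2a\xi_ib)\,d\theta+\nu.
\]
On $\Sigma^+$, we have $\partial_r\Psi_i=\tanh(\theta-\tilde\alpha_i)\Psi_i'$. Hence
\begin{equation}\label{eq:hex}
\sum_i\int_{\Sigma^+}\tanh(\xi_i)\big[\chi'(\theta+2\alpha_{i+1})-\chi'(\theta+2\alpha_{i+2})\big]d\nu_i=0.
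\end{equation}

\textbf{STEP 3: Behavior at infinity.} Let $T_i$ be the shift $h(\theta)\mapsto h(\theta-\alpha_i)$. On $\Sigma^+$, both $b$ and $\nu$ are invariant under translation by $2(\alpha_i-\alpha_j)$. So $\hat b=T_j^2b$ and $\hat\nu=T_j^2\nu$ are periodic and do not depend on $j$. Define
\[
D=\sum_iT_i(T_{i+1}^2-T_{i+2}^2)=(T_1-T_2)(T_2-T_3)(T_3-T_1),\qquad
C_m=D(\theta^m\tanh\theta).
\]
Shifting the variable in each term of \eqref{eq:hex} gives $\int\chi'\,d\omega=0$, where
\[
\omega=(a^2C_2+2aC_1\hat b)\,d\theta+C_0\hat\nu.
\]
This holds for all admissible $\chi$. So $\omega$ has a density that is a linear combination of $\theta$ and the $e^{j\theta}$, $|j|\leq2$.

The operator $D$ is a third difference, so it annihilates polynomials of degree at most two. Hence $C_0,C_1,C_2$ decay exponentially as $\theta\to\pm\infty$. The mass of $|\omega|$ on unit intervals thus tends to zero at both ends, and this forces $\omega=0$.

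Finally, $\tanh\theta=1-2e^{-2\theta}+O(e^{-4\theta})$ as $\theta\to+\infty$, so
\[
C_m(\theta)\sim\kappa\,\theta^me^{-2\theta},\qquad
\kappa=-2\prod_i(e^{2\alpha_i}-e^{2\alpha_{i+1}})\neq0.
\]
If $a\neq0$, then the term $a^2C_2$ dominates the integral of $\omega$ over distant unit intervals, which is impossible. So $a=0$ and $C_0\hat\nu=0$. The periodic measure $\hat\nu$ vanishes near $+\infty$, and therefore $\nu=0$.
\end{proof}

\section{Rigidity for independent directions}\label{sec:space}

Let $d=3$, and choose $\Pi$ with $\Pi s=0$. No hexagon is available now, and we use density in its place. Fix a compact set $N\subset G$ with $I$ and $-\sigma_1$ in its interior. In this section, words are formed from the $\tilde\sigma_i$, and the inverse of a word is its reversal.

Suppose $\psi_1,\psi_2,\psi_3$ are functions on $O(E)$ with $\psi_i(\tilde\sigma_i\Lambda)=\psi_i(\Lambda)$. For a word $w$ of length $L$, put
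\[
c_w(\Lambda)=\sum_{j=1}^L(-1)^j\psi_{i_j}(w_{j-1}\Lambda).
\]
For even words, one checks that
\begin{equation}\label{eq:cocycle}
c_{w'w}(\Lambda)=c_{w'}(w\Lambda)+c_w(\Lambda),\qquad c_{w^{-1}}(w\Lambda)=-c_w(\Lambda).
\end{equation}
The following is the Solovay--Kitaev construction \cite{DN06}. We include the proof because we need the bounds on $w_j$ and $c_w$.

\begin{lem}\label{lem:SK}
(Short words with bounded sums) There is a constant $C$ such that for all large $k$, all $h\in N$ and all $\delta\in(0,1/3)$, some even word $w$ has the following properties.
\begin{enumerate}
\item $\|w-h\|\leq\delta$, the length of $w$ is at most $C\log^C(1/\delta)$, and $\|w_j\|\leq C$ for all $j$.
\item $|c_w(I)|\leq C$ whenever the $\psi_i$ are bounded by $1$ and $1$-Lipschitz on $\{\|\Lambda\|\leq C\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\delta_0$ be small in terms of $N$, and let $\delta_{j+1}=\delta_j^{4/3}$. For $h\in N$, we construct even words $w^j(h)$ of length at most $13^jL_0$ within $\delta_j$ of $h$. By Lemma \ref{lem:dense}, finitely many even words in the $\sigma_i$ approximate $N$ to within $\delta_0/2$. For large $k$, the same words in the $\tilde\sigma_i$ settle the case $j=0$.

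The Lie algebra of $G$ has a basis of three brackets. So
\[
h\,w^j(h)^{-1}=\exp\sum_{m=1}^3[Y_m,Z_m],\qquad Y_m,Z_m=O(\delta_j^{1/2}).
\]
Put $a_m=w^j(\exp Y_m)$, $b_m=w^j(\exp Z_m)$, and
\[
w^{j+1}(h)=\Big(\prod_{m=1}^3a_mb_ma_m^{-1}b_m^{-1}\Big)w^j(h).
\]
Since $a_m=I+Y_m+O(\delta_j)$ and $b_m=I+Z_m+O(\delta_j)$, the $m$th commutator is $I+[Y_m,Z_m]+O(\delta_j^{3/2})$. These constants depend only on $N$, so the new error is at most $\delta_{j+1}$. Stopping at the first $\delta_j\leq\delta$ gives the bound on the length.

Suppose that the partial products of $w^j(h)$ have norm at most $M_j\|h\|$ for all $h\in N$. Each new partial product has the form $\pi\Lambda w^j(h)$, where $\pi$ is a partial product of some $a_m$ or $b_m$, and $\Lambda$ is a product of at most twelve of the matrices $a_m^{\pm1},b_m^{\pm1}$. So we may take $M_{j+1}=M_j(1+O(\delta_j^{1/2}))$, and the $M_j$ are bounded. This proves (1).

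For (2), let $a=a_m$ and $b=b_m$. By \eqref{eq:cocycle},
\[
c_{aba^{-1}b^{-1}}(\Lambda)=\big[c_b(a^{-1}b^{-1}\Lambda)-c_b(b^{-1}\Lambda)\big]
+\big[c_a(ba^{-1}b^{-1}\Lambda)-c_a(a^{-1}b^{-1}\Lambda)\big].
\]
At the bounded arguments that occur, $c_a$ and $c_b$ have Lipschitz constants $O(13^j)$. In each bracket, the arguments differ by $O(\delta_j^{1/2})$. Thus passing from $w^j(h)$ to $w^{j+1}(h)$ changes $c_w(I)$ by $O(13^j\delta_j^{1/2})$, and these bounds are summable.
\end{proof}

\begin{lem}\label{lem:first}
(First order behavior) Along any subsequence on which $\epsilon>0$, the function $u$ has Lipschitz constant $O(\epsilon^{1/2})$ on compact sets, and
\[
u^2=\epsilon^2+O(\epsilon^{7/3}),\qquad P_i=O(\epsilon^{4/3}).
\]
\end{lem}
\begin{proof}
The Lipschitz bound follows by interpolating between $u=O(\epsilon)$ and the bound on $u$ in $\mathcal C^2_{\rm loc}$. Inserting it into \eqref{eq:chord} gives
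\begin{equation}\label{eq:lin}
u+u\circ\tilde\sigma_i=P_i+O(\epsilon^{3/2}).
\end{equation}
Given $h\in N$, take $w$ from Lemma \ref{lem:SK} with $\delta=\epsilon$, and form the alternating sum of \eqref{eq:lin} along $w$. The partial products are bounded and $\PP$ is invariant. So $u\circ w-u$ is within $O(\epsilon^{3/2}\log^C(1/\epsilon))$ of $\PP$, while $u\circ w-u\circ h=O(\epsilon^{3/2})$. With $\eta=\epsilon^{4/3}$, we conclude that
\begin{equation}\label{eq:almost}
u\circ h-u\in\PP+O(\eta),\quad\text{uniformly for }h\in N.
\end{equation}

Fix a ball $\B_R$ containing $B$, and work on $K=\Sigma\cap\B_R$. Let $\chi$ be a smooth function on $G$, supported in $N$, with Haar integral $1$. Put $u^*(x)=\int_Gu(hx)\chi(h)\,dh$. By \eqref{eq:almost}, $u^*-u\in\PP+O(\eta)$.

Regard the Lie algebra $\mathfrak g$ of $G$ as vector fields on $\Sigma$. For $X\in\mathfrak g$, the function $Xu^*$ is given by the same integral with a kernel of integral zero. So \eqref{eq:almost} gives a linear map $p:\mathfrak g\to\PP$ with $Xu^*=p(X)+O(\eta)$ for $X$ in a basis. The polynomial
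\[
Xp(Y)-Yp(X)-p([X,Y])
\]
is then $O(\eta)$ when paired with any fixed test function supported in the interior of $K$. Since $\PP$ is finite dimensional, its coefficients are $O(\eta)$. Hence $p$ is within $O(\eta)$ of a $1$-cocycle.

Whitehead's lemma states that every $1$-cocycle of a semisimple Lie algebra with values in a finite dimensional module is a coboundary. So there is $p_0\in\PP$ with $X(u^*-p_0)=O(\eta)$ for $X$ in the basis. Thus $u^*-p_0$ is within $O(\eta)$ of a constant on each of the two components of $K$. It follows that
\[
u=p_1+cs+O(\eta)\quad\text{on }K,\qquad p_1\in\PP,\ c\in\R.
\]
Applying $\Pi$ gives $p_1=O(\eta)$, and then $|c|=\epsilon+O(\eta)$. This proves the estimate for $u^2$. Since $s\circ\tilde\sigma_i=-s$, the estimate for $P_i$ follows from \eqref{eq:lin}.
\end{proof}

Only the deformation $u\approx\pm\epsilon s$ mentioned in the introduction is left.

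\begin{prop}\label{pro:space}
(Independent directions) We have $\epsilon=0$ for all large $k$.
\end{prop}
\begin{proof}
Suppose that $\epsilon>0$ along a subsequence. Let $\phi\in\mathcal C_c^\infty(\Sigma)$ be nonzero, even, and orthogonal to $\PP$. For $\Lambda\in O(E)$, define
\[
J(\Lambda)=\frac2{\epsilon^2}\int_\Sigma\phi(x)u(\Lambda x)\,d\mu,\qquad
\psi_i(\Lambda)=\int_\Sigma\frac{\phi(x)}{\tilde t_i(\Lambda x)^2}\,d\mu.
\]
Then $J(-\Lambda)=J(\Lambda)$, and $J$ has Lipschitz constant $O(\epsilon^{-3/2})$ on compact sets. Apply \eqref{eq:weak} to $\Psi=\phi\circ\Lambda^{-1}+\phi\circ\Lambda^{-1}\tilde\sigma_i$, which is orthogonal to $\PP$. By Lemma \ref{lem:first} and \eqref{eq:parts},
\begin{equation}\label{eq:J}
J(\Lambda)+J(\tilde\sigma_i\Lambda)=\psi_i(\Lambda)+O(\epsilon^{1/3}).
\end{equation}

\textbf{STEP 1: $J$ is small at infinity.} Let $\ell(\Lambda)$ be the minimum of $|\Lambda x|$ over the support of $\phi$. On $\Sigma$, $|\tilde t_i(x)|$ is comparable to $|x|$. So on any fixed bounded subset of $O(E)$, the function $\Lambda'\mapsto\psi_i(\Lambda'\Lambda)$ has supremum and Lipschitz constant at most a constant times $\ell(\Lambda)^{-2}$.

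Take $w$ from Lemma \ref{lem:SK} with $h=-\tilde\sigma_1$ and $\delta=\epsilon^2$. The alternating sum of \eqref{eq:J} along $w$ gives
\[
J(w\Lambda)-J(\Lambda)=c_w(\Lambda)+o(1).
\]
On the other hand,
\[
J(w\Lambda)=J(-\tilde\sigma_1\Lambda)+o(1)=\psi_1(\Lambda)-J(\Lambda)+o(1).
\]
Hence $2J(\Lambda)=\psi_1(\Lambda)-c_w(\Lambda)+o(1)$, and Lemma \ref{lem:SK}(2) yields
\begin{equation}\label{eq:decay}
|J(\Lambda)|\leq C'\ell(\Lambda)^{-2}+o(1).
\end{equation}
Here $C'$ is independent of $k$ and $\Lambda$, and the $o(1)$ is uniform for $\Lambda$ in compact sets.

\textbf{STEP 2: Summing along a chain of chords.} Let $T=\sigma_2\sigma_1$ and $\tilde T=\tilde\sigma_2\tilde\sigma_1$. For fixed $m$, \eqref{eq:J} gives
\[
J(\tilde T^m)-J(\tilde T^{-m})=\sum_{j=-m}^{m-1}\big[\psi_2(\tilde T^{j+1})-\psi_1(\tilde T^j)\big]+o(1).
\]
Let $k\to\infty$, and then $m\to\infty$. Since $\ell(T^{\pm m})\to\infty$, \eqref{eq:decay} shows that $\int_\Sigma S\phi\,d\mu=0$, where
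\[
S(x)=\sum_{j\in\mathbb Z}\big[t_2(T^{j+1}x)^{-2}-t_1(T^jx)^{-2}\big].
\]
The series converges locally uniformly, and $S$ is even. Since the conclusion holds for every even $\phi$ orthogonal to $\PP$, we have $S\in\PP$.

Parametrize the geodesic through $v_1$ and $v_2$ by arclength $\theta$, with $v_1$ at $0$ and $v_2$ at $\alpha>0$. On this geodesic, $T$ is translation by $2\alpha$, so
\[
S(\theta)=-\sum_{j\in\mathbb Z}(-1)^j\sech^2(\theta+j\alpha).
\]
This function satisfies $S(\theta+\alpha)=-S(\theta)$. It is not identically zero, because its meromorphic continuation has a pole at $\theta=\pi\sqrt{-1}/2$. But an element of $\PP$ restricts to a combination of the $e^{j\theta}$, $|j|\leq2$, and no nonzero such combination is antiperiodic. This is a contradiction.
\end{proof}

\section{The converse theorem}\label{sec:main}

We now put the slices together.

\begin{thm}\label{thm:main}
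(Three directions force a quadric) Let $f$ be $\mathcal C^2$ on a convex open neighborhood $U'\subset\R^n$ of a nondegenerate critical point $\bar x$ of Morse index one. Let $v_1,v_2,v_3$ be pairwise nonparallel, with $v_i^T\nabla^2f\,v_i<0$ on $U'$, and assume (V1), (V2) or (V3). For each neighborhood $U\subset U'$ of $\bar x$, there are $\gamma>0$ and a neighborhood $V$ of $\bar x$ with the following property.

If $f(\bar x)-\gamma<l<f(\bar x)$, and $v_1,v_2,v_3$ are quadratic directions at level $l$ on $U$, then there is a polynomial $q$ of degree two such that
\[
V\cap\{f=l\}=V\cap\{q=0\}.
\]
\end{thm}
\begin{proof}
We work under Assumption \ref{ass}. There is $r_0>0$ such that, whenever the three directions are quadratic at a level $l<0$ and $|y|^2-l<r_0^2$, the slice of $\{f=l\}$ at $y$ coincides in $\B_{\rho_1/2}$ with a hyperboloid
\[
\{x\in E:M(x-c)=\lambda\}.
\]
Here $M$ is a quadratic form close to $Q$ with $M(v_1)=1$, and $\lambda$ and $c$ are small, with $\lambda>0$. Indeed, if no such $r_0$ existed, then a sequence of exceptions would contradict Proposition \ref{pro:prop} combined with Proposition \ref{pro:plane} or \ref{pro:space}.

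Take $\gamma=r_0^2/2$ and $V=\B_{\rho_1/2}\times\{|y|<r_0/2\}$. If $n=d$, we are done. Otherwise, fix $l$ and examine how $M$, $c$ and $\lambda$ depend on $y$. Let $M(\cdot,\cdot)$ be the bilinear form of $M$, and put $M_{ij}=M(v_i,v_j)>0$. The quadratic formula gives the identity of polynomials in $x$
\[
g_{l,v_i}(x,y)^2=\frac{4\lambda}{M_{ii}}+N_i(x-c),\qquad
N_i(x)=\frac{4[M(x,v_i)^2-M_{ii}M(x)]}{M_{ii}^2}.
\]
The left side has degree at most two in $(x,y)$ jointly. We compare coefficients in $x$.

The terms of degree two show that $N_i$ does not depend on $y$. For $j\neq1$, we have $N_1(v_j)/N_j(v_1)=M_{jj}^2$, so the forms $N_i$ determine each $M_{jj}$. Then $N_i(v_j)$ determines $M_{ij}$. So $M$ does not depend on $y$.

The kernel of $N_i$ is $\R v_i$. The terms of degree one thus show that $c$ is affine in $y$ modulo $v_1$, and also modulo $v_2$. Hence $c$ is affine in $y$. The constant terms now show that $\lambda$ has degree at most two in $y$. We take $q(x,y)=M(x-c(y))-\lambda(y)$.
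\end{proof}

\section{Tightness of the hypotheses}\label{sec:tight}

When no chain of chords returns near its starting point, a bump on the hyperboloid can be copied freely from chord to chord.

\begin{thm}\label{thm:flex}
(Two directions, or three distant ones, do not suffice) Let $H$ be symmetric and invertible with one negative eigenvalue. Consider either two nonparallel directions $v_i$, or three with $\Delta\geq1$, where $v_i^THv_i<0$. There is $f\in\mathcal C^\infty(\R^n)$ with $f(0)=0$, $\nabla f(0)=0$, $\nabla^2f(0)=H$ and $v_i^T\nabla^2f\,v_i<0$ everywhere, such that for $l_k=-4^{-k}$, $k\geq1$:
\begin{enumerate}
\item each $v_i$ is a quadratic direction at level $l_k$ on the unit ball;
\item $\{f=l_k\}\cap\B_{C2^{-k}}$ lies on no quadric, where $C$ is a constant.
\end{enumerate}
\end{thm}
\begin{proof}
We use the notation of Section \ref{sec:basic}, but now $\Sigma=\{Q=1\}\subset\R^n$. A word is \emph{reduced} if adjacent letters differ. We first find a hyperbolic ball $D\subset\Sigma^+$ whose images $wD$, for $w$ reduced, are disjoint and at a uniformly positive distance from each other.

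For two directions, take a small ball about the midpoint of $v_1$ and $v_2$. For three, \eqref{eq:trace} shows that the product of the half-turns $-\sigma_i$ of the hyperbolic plane $\Sigma^+\cap E$ has trace at least $3$. So it fixes an ideal point. Applying the half-turns to this point in turn produces an ideal triangle, with one $v_i$ on each side. Each half-turn exchanges the two half-planes bounded by its side, and the three outer half-planes are disjoint. By induction on the length, every nonempty reduced product of half-turns sends the open triangle into an outer half-plane. So we may take a small ball about an interior point of the triangle.

Near $\Sigma$, define the smooth involutions
\[
\Phi_i(x)=x-2\sgn(t_i(x))\sqrt{m_i(x)}\,v_i.
\]
They agree with $\sigma_i$ on $\Sigma$. Let $\Phi_w$ be the composition corresponding to a word $w$. Let $D'\neq D$ be a $\mathcal C^\infty$-small deformation of $D$, supported in its interior.

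Given $R$, choose $L$ so that $wD$ misses $\B_{R+1}$ for all reduced words of length at least $L$. Replace $wD$ by $\Phi_w(D')$ for every reduced word of length at most $L$. If the deformation is small enough, the resulting surface $\Sigma'$ satisfies $\Phi_i(\Sigma'\cap\B_R)\subset\Sigma'$. So its chords parallel to $v_i$ with an end in $\B_R$ have length $2\sqrt{m_i}$, as for $\Sigma$. Its graph function lies in $\mathcal C_c^\infty(\Sigma)$, and can be made as small as we wish. Near $D$, the surface $\Sigma'$ contains an open piece of $\Sigma$ but is not contained in $\Sigma$, so it lies on no quadric there.

Carry this out with $R$ equal to a large constant times $2^k$, and call the graph function $u_k$. Let $\zeta$ be smooth, supported in $(\frac12,\frac32)$, and equal to $1$ near $1$. Put
\[
f(x)=-Q(x)+\sum_{k\geq1}4^{-k}\zeta\big(4^kQ(x)\big)\,u_k\big(x/\sqrt{Q(x)}\big).
\]
The terms are smooth, and their supports are compact, disjoint and miss $0$. Choose each $u_k$ so small that the $k$th term has $\mathcal C^{k+2}$ norm at most $8^{-k}\eta$, where $\eta>0$ is small. Then $f$ has the stated regularity and derivatives, and $\{f=l_k\}$ is the $k$th surface $\Sigma'$ scaled by $2^{-k}$. Both claims follow.
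\end{proof}

Three unit vectors for $Q$ with $\langle v_i,v_j\rangle=3/2$ for $i\neq j$ have $\Delta=1$. So the constant $6/5$ in (V3) cannot be raised to $9/4$.

\begin{example}\label{exa:quartic}
(Degree two is needed) Let $v_1,v_2,v_3$ be independent, and choose linear functionals $\xi_i$ with $\xi_i(v_j)=\delta_{ij}$. Put
\[
f(x)=\tfrac12x^THx+\xi_1(x)\xi_2(x)\xi_3(x).
\]
On each line parallel to $v_i$, this is a quadratic with the same leading coefficient. So for small $l<0$ and $x$ near $0$, the function $g_{l,v_i}^2$ is a constant multiple of a discriminant, and is a polynomial of degree exactly four. The level set is not a quadric, since otherwise this degree would be at most two.
\end{example}

\section{Conclusion}

The quadratic property of the parallel distance characterizes quadrics near a mountain pass, and it is enough to test it at one level and in three directions. The reason lies in the group generated by the three chord reflections. A relation or a dense orbit forces the level set to be a quadric, while a discrete free product leaves room for arbitrary bumps.

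We have not settled two cases. The first consists of the triples that violate (V3) and have $\Delta=\cos^2(\pi r)\in(0,1)$ with $r$ rational. The proof still applies to such a triple if its reflection group is not discrete, but it does not cover the discrete ones. The second consists of the levels $l\geq f(\bar x)$, where chords can shrink to points.

\end{document}
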